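# MINIMAX CONSTANTS AND BOUNDARY EFFECTS IN POSITRON EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

Johnstone and Silverman compared direct and indirect observation in an idealized model of positron emission tomography, using Zernike ellipsoids of smoothness $p\ge1$. They gave rates for the minimax mean integrated square error, and constants for linear estimators under a surrogate criterion. We treat the true criterion, over all estimators and all probability densities in an ellipsoid of any radius. For $p\ge1$ we find the exact asymptotic minimax risk for both kinds of data, and for $0<p<1$ we find its order. For direct data the order is $(\log n/n)^{p/(p+1)}$ if $p>1$, $n^{-1/2}(\log n)^{3/4}$ if $p=1$, and $n^{-2p/(p+3)}$ if $p<1$. The case $p=1$ corrects the published rate. For indirect data the order is $n^{-p/(p+2)}$ for every $p>0$. When $p\ge1$, the indirect constant is given by a variational problem involving Toeplitz forms. It is strictly larger than the surrogate constant, and no tapered singular function estimator with nonrandom weights attains it.

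*Key words and phrases.* Density estimation, minimax, Pinsker's constant, Radon transform, Toeplitz matrices, van Trees inequality, Zernike polynomials.

## 1. Introduction

In positron emission tomography (PET) one wishes to estimate a density of emissions on a disc, but each emission reveals only a random line on which it lies. Johnstone and Silverman (1990), referred to below as JS, measured the resulting loss of information by comparing two minimax risks. The first, $r_D(n)$, is for $n$ directly observed emissions, and the second, $r_I(n)$, is for $n$ lines. Their Theorem 3.1 states that, over ellipsoids of smoothness $p\ge1$ and restricted radius, these risks have orders $(\log n/n)^{p/(p+1)}$ and $n^{-p/(p+2)}$. To obtain constants, they confined attention to linear estimators and calculated every variance under the uniform density.

We determine the asymptotic behaviour of the two risks without these simplifications. The singular functions that contribute most to the risk are concentrated near the edge of the disc. A least favourable density therefore spends part of its allowance of roughness on raising the intensity, and hence the noise, near the edge. For direct data this changes the constant when $p>1$ and the rate when $p\le1$. For indirect data it also correlates the empirical singular coefficients, so that estimating them one at a time is inefficient.

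The closest results on constants are set in Gaussian noise. Pinsker (1980) solved the ellipsoid problem there, and Cavalier and Tsybakov (2002) attained the exact constants adaptively in inverse problems, tomography among them. In that setting the noise does not depend on the image. Efromovich and Pinsker (1982) obtained the constant for direct density estimation with trigonometric ellipsoids, where the total variance is asymptotically free of the density. In the PET sampling model, Cavalier (2000) found exact constants for densities with exponentially decreasing Fourier transforms. Rates for other classes or losses were given by Koo and Chung (1998) and Brenner Miguel and Steck (2023). Kerkyacharian, Le Pennec and Picard (2012) found new rates for $L^q$ losses in white noise. We know of no earlier evaluation of the constants in the problem of JS, or of the direct rates for $p\le1$.

Several of our tools are borrowed. The shrinkage weights and the matching prior variances are Pinsker's. The van Trees approach to sharp lower bounds follows Gill and Levit (1995) and Belitser and Levit (1995). The finite-dimensional duality in Lemma 5.3 belongs to the theory of minimax linear estimation [Läuter (1975), Pilz (1986)]. Kuruc (1995) showed that filtered backprojection is in general inefficient for linear functionals in PET, and our control variates are in the same spirit.

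Section 2 sets out the model and Section 3 states the results. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 evaluates and compares the constants, and Section 7 contains some remarks. The propositions of Section 2 are proved in the Appendix.

## 2. Mathematical model and technical preliminaries

### 2.1. The model and its singular value decomposition

Let $\mu$ be the uniform probability measure on the unit disc $B$. We use polar coordinates $(r,\vartheta)$ and put $t=1-r^2$, so that $t$ is uniform on $(0,1)$ under $\mu$. A line is specified by its distance $s\in[0,1]$ from the origin and the direction $\alpha\in[0,2\pi)$ of its normal. Lines carry the probability measure $d\lambda=2\pi^{-2}(1-s^2)^{1/2}\,ds\,d\alpha$. Let $Pf(s,\alpha)$ be the average of $f$ along the corresponding chord. A *direct* sample consists of $n$ independent observations from $f\,d\mu$, and an *indirect* sample of $n$ independent observations from $Pf\,d\lambda$.

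For $\nu=(j,k)$ with $j,k\ge0$, write
$$m=j+k,\qquad l=j-k,\qquad \tau_\nu=(j+1)(k+1).$$
The Zernike basis of $L^2(\mu)$ is defined by $\varphi_{kj}=\overline{\varphi_{jk}}$ and, for $l\ge0$,
$$\varphi_{l+k,k}=(l+2k+1)^{1/2}e^{\mathrm il\vartheta}\,r^l\sum_{i=0}^k(-1)^i\binom ki\binom{k+l+i}{i}t^i. \tag{2.1}$$
The sum is the Jacobi polynomial $P_k^{(0,l)}(1-2t)$. We have $|\varphi_\nu|\le(m+1)^{1/2}$, with equality at $r=1$. The radial basis functions are $\varphi_{ii}=(2i+1)^{1/2}Q_i(t)$, where $Q_i(t)$ is the Legendre polynomial evaluated at $1-2t$.

Let $U_m(\cos\omega)=\sin\{(m+1)\omega\}/\sin\omega$ and $\psi_\nu=U_m(s)e^{\mathrm il\alpha}$. The $\psi_\nu$ are orthonormal in $L^2(\lambda)$, and
$$P\varphi_\nu=(m+1)^{-1/2}\psi_\nu ;$$
see JS, Section 2.3. We also define $\psi_{jk}$ by the same formula when $k<0\le j+k$. These extra functions are orthogonal to all the original ones, so they have mean zero under every $Pf$. We write $\hat\varphi_\nu$ and $\hat\psi_\nu$ for the sample means of $\overline{\varphi_\nu}$ and $\overline{\psi_\nu}$.

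### 2.2. Smoothness classes and risks

For $p>0$, $C>0$ and $f=\sum f_\nu\varphi_\nu$, define
$$\mathcal E(f)=\sum_{\nu\ne0}\tau_\nu^p|f_\nu|^2,\qquad \mathcal F=\{f\ge0:\ f_{00}=1,\ \mathcal E(f)\le C^2\}.$$
Let $r_D(n)$ and $r_I(n)$ denote
$$\inf_{\hat f}\sup_{f\in\mathcal F}E_f\int(\hat f-f)^2\,d\mu ,$$
where the infimum is over all estimators based on a direct or an indirect sample respectively.

Thus $\mathcal F$ is the set of densities in the ellipsoid of JS. Nonnegativity has to be imposed. Proposition 2.3 of JS bounds $|f-1|$ on the ellipsoid by $C2^{(1-p)/2}$, but its proof uses a maximum where the Cauchy–Schwarz inequality gives a Euclidean norm. The correct supremum is $C\{\sum_{\nu\ne0}(m+1)\tau_\nu^{-p}\}^{1/2}$, which is infinite for $p\le2$. We shall not assume that densities are bounded.

Let $\mathcal R$ be the set of radial members of $\mathcal F$. It is convex and compact in $L^2(\mu)$, and $\mathcal E$ is convex and lower semicontinuous on it. The rotational average $\bar f$ of any $f\in\mathcal F$ lies in $\mathcal R$, and $\mathcal E(f)=\mathcal E(\bar f)+\mathcal E(f-\bar f)$. For a radial function $b=b(t)$, Legendre's equation gives
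$$\sum_i i(i+1)b_{ii}^2=\int_0^1t(1-t)b'(t)^2\,dt. \tag{2.2}$$
This holds for Lipschitz $b$, and also whenever the left side is finite, in which case $b$ is locally absolutely continuous on $(0,1)$.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\approx b_n$ if the ratio is bounded away from zero and infinity. The letter $c$ denotes constants that do not depend on $n$, on the unknown density or on the truncation level $\eta$. Throughout, $L=\log\eta$.

### 2.3. Concentration near the boundary

Let $E_\nu$ denote integration against the probability measure $|\varphi_\nu|^2d\mu$. For $\nu\neq0$ put
$$t_\nu=\tau_\nu/(m+1)^2\le\tfrac12,\qquad v_\nu=\log(1/t_\nu).$$
The first proposition shows that $\varphi_\nu$ lives at distance about $t_\nu$ from the boundary, and describes how these distances are distributed.

**Proposition 2.1.**

(a) *For $\nu\ne0$, $E_\nu t\le2t_\nu$ and $E_\nu|\log(t/t_\nu)|\le c$.*

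(b) *For $\eta\ge1$, $\sum_{\tau_\nu\le\eta}(m+1)\le c\eta^2$ and $\sum_{\tau_\nu\le\eta}|\varphi_\nu|^2\le c\eta/(t+\eta^{-1})$.*

(c) *Place mass $(\eta L)^{-1}$ at $(\tau_\nu/\eta,\,v_\nu/L)$ for each $\nu\ne0$ with $\tau_\nu\le\eta$. As $\eta\to\infty$, this measure converges weakly to Lebesgue measure on $[0,1]^2$.*

(d) *If $0<p<1$ and $f\in\mathcal F$, then $\int r^{2M}f\,d\mu\le c(M+1)^{-(1+p)/2}$ for all $M\ge0$.*

### 2.4. Second moments in detector space

For integers $h$ define
$$\gamma_h(f)=\sum_{i\ge|h|}(2i+1)^{-1/2}f_{ii}.$$
For radial $f$ let $G_f(\omega)=Pf(|\cos\omega|)$, an even function of period $\pi$. Angle brackets $\langle\cdot\rangle$ denote the average over a period.

**Proposition 2.2.** *Let $p>0$ and $f\in\mathcal F$. Then $|\gamma_h(f)|\le c(|h|+1)^{-p}$, each $\gamma_h$ is continuous on $\mathcal R$, and for $m,m'$ of equal parity*
$$\int U_mU_{m'}\,Pf\,d\lambda=\gamma_{(m-m')/2}(f)-\gamma_{(m+m')/2+1}(f). \tag{2.3}$$
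*If $p\ge1$ and $f\in\mathcal R$, then $G_f$ is integrable and $\gamma_h(f)=\langle G_fe^{-2\mathrm ih\omega}\rangle$.*

## 3. Main conclusions of the paper

The constants found by JS for the surrogate linear risks are $\kappa_DC^{2/(p+1)}$ and $\kappa_IC^{4/(p+2)}$, where
$$\kappa_D=(p+1)^{1/(p+1)}\Big\{\frac{p}{(p+1)(p+2)}\Big\}^{p/(p+1)},\qquad \kappa_I=\tfrac12(p+2)^{2/(p+2)}\Big\{\frac{\pi^2p}{3(p+4)}\Big\}^{p/(p+2)}.$$

### 3.1. Direct observations

When $p>1$ we have
$$S^2:=\sum_{i\ge1}(2i+1)(i+1)^{-2p}=2\zeta(2p-1)-\zeta(2p)-1<\infty .$$
The Legendre series of $f\in\mathcal R$ then converges uniformly, and $f$ has boundary value $\beta(f)=\sum_{i\ge0}(2i+1)^{1/2}f_{ii}$.

**Theorem 3.1.** *Let $C>0$.*

(a) *If $p>1$, then $r_D(n)\sim K_D(\log n/n)^{p/(p+1)}$, where*
$$K_D=\kappa_D\max_{f\in\mathcal R}\{C^2-\mathcal E(f)\}^{1/(p+1)}\beta(f)^{p/(p+1)}. \tag{3.1}$$
*If also $C\le2^p/\sqrt3$, then*
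$$K_D=\kappa_D(C^2-z^2)^{1/(p+1)}(1+Sz)^{p/(p+1)},\qquad z=\frac{\{1+p(p+2)S^2C^2\}^{1/2}-1}{(p+2)S}. \tag{3.2}$$

(b) *If $p=1$, then $r_D(n)\sim K_D\,n^{-1/2}(\log n)^{3/4}$, where $K_D=2^{1/4}3^{-3/2}C^{3/2}$.*

(c) *If $0<p<1$, then $r_D(n)\approx n^{-2p/(p+3)}$.*

The condition for (3.2) covers all radii $C\le2^{(p-1)/2}$ considered by JS. At their largest radius, $K_D$ exceeds the surrogate constant by about 19%, 14% and 4% for $p=1.5$, $2$ and $5$. Part (b) shows that their rate (3.4) is too small by a factor $(\log n)^{1/4}$ when $p=1$.

### 3.2. Indirect observations

The indirect constant comes from a filtering problem, solved separately at each scaled angular frequency $x>0$. Let $\mathcal W(x)$ be the set of real matrices $W=(W_{kh}:k\ge0,\ h\in\mathbb Z)$, with finitely many nonzero entries, such that
$$\sum_{k\ge0}\Big(v_k-\sum_{h\ge0}W_{kh}v_h\Big)^2\le x^p\sum_{k\ge0}(k+1)^pv_k^2\qquad\text{for all }v\in\ell^2. \tag{3.3}$$
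Condition (3.3) controls the bias. The columns with $h<0$ are unrestricted and will supply control variates. For $p\ge1$ and $f\in\mathcal R$, the variance is measured by the Toeplitz form
$$\mathcal V(W,f)=\sum_{k,h,h'}W_{kh}W_{kh'}\gamma_{h-h'}(f)=\sum_k\langle|W_k|^2G_f\rangle,\qquad W_k(\omega)=\sum_hW_{kh}e^{2\mathrm ih\omega}.$$
Define
$$V(x,f)=\inf_{W\in\mathcal W(x)}\mathcal V(W,f),\qquad \Phi(f)=2\int_0^1xV(x,f)\,dx,\qquad \Phi_0=\frac{\pi^2p^2}{6(p+2)(p+4)}.$$
We shall see that $\Phi(1)=\Phi_0$, and that $\Phi$ is concave and upper semicontinuous.

**Theorem 3.2.** *Let $C>0$. For every $p>0$, $r_I(n)\approx n^{-p/(p+2)}$. If $p\ge1$, then $r_I(n)\sim K_In^{-p/(p+2)}$, where*
$$K_I=\kappa_I\max_{f\in\mathcal R}\{C^2-\mathcal E(f)\}^{2/(p+2)}\{\Phi(f)/\Phi_0\}^{p/(p+2)}. \tag{3.4}$$

Call an estimator *tapered* if it has the form $\sum w_\nu(m+1)^{1/2}\hat\psi_\nu\varphi_\nu$, with nonrandom real weights $w_{jk}=w_{kj}$ that may depend on $n$. The surrogate minimax estimator of JS is of this kind. Let $K_T$ be given by (3.4) with $\gamma_0(f)$ in place of $\Phi(f)/\Phi_0$, and put $S_I^2=\sum_{i\ge1}(2i+1)^{-1}(i+1)^{-2p}$.

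**Theorem 3.3.** *Let $p\ge1$ and $C>0$. Every sequence of tapered estimators has maximum risk over $\mathcal F$ at least $\{K_T-o(1)\}n^{-p/(p+2)}$. Moreover,*
$$\kappa_IC^{4/(p+2)}<K_I<K_T\le\kappa_IC^{4/(p+2)}\exp\Big\{\frac{p^2S_I^2C^2}{8(p+2)}\Big\}. \tag{3.5}$$
*The exponential factor is less than $1.01$ if $C\le2^{(p-1)/2}$.*

The surrogate constant for indirect data is therefore never exact, but it is accurate to within 1% over the range in which JS used it.

### 3.3. Equivalent sample sizes

Let $n_{\rm eq}$ be the smallest direct sample size for which $r_D(n_{\rm eq})\le r_I(n)$. Inverting the relations of Theorems 3.1 and 3.2 gives
$$\begin{aligned}
n_{\rm eq}&\sim\tfrac{p+1}{p+2}(K_D/K_I)^{(p+1)/p}\,n^{(p+1)/(p+2)}\log n &&(p>1),\\
n_{\rm eq}&\sim(2/3)^{3/2}(K_D/K_I)^2\,n^{2/3}(\log n)^{3/2}&&(p=1),\\
n_{\rm eq}&\approx n^{(p+3)/(2p+4)}&&(0<p<1).
\end{aligned}$$
The power of $n$ is not monotone in $p$. It is smallest at $p=1$, so on this scale of classes indirect observation costs most at exactly one derivative.

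## 4. Upper bounds

We use the minimax theorem of Fan (1953) in the following form. Suppose $X$ is compact and convex, $Y$ is convex, and a real function on $X\times Y$ is concave and upper semicontinuous on $X$ and convex on $Y$. Then $\inf_Y\max_X=\max_X\inf_Y$.

With $d_p=p^2/\{(p+1)^2(p+2)\}$, elementary calculus gives, for $H,\beta,\Phi\ge0$,
$$\inf_{y>0}(Hy^{-p}+d_p\beta y)=\kappa_DH^{1/(p+1)}\beta^{p/(p+1)}, \tag{4.1}$$
$$\inf_{y>0}(Hy^{-p}+\Phi y^2)=\kappa_IH^{2/(p+2)}(\Phi/\Phi_0)^{p/(p+2)}. \tag{4.2}$$

### 4.1. Projection estimators

Estimate $f_\nu$ without bias when $\tau_\nu\le\eta$, and by zero otherwise. The integrated square bias is at most $C^2\eta^{-p}$. For indirect data, (2.3) and Proposition 2.1(b) bound the integrated variance by $c\eta^2/n$. Hence $r_I(n)\le cn^{-p/(p+2)}$ for all $p>0$.

For direct data with $p<1$, note that
$$(t+\eta^{-1})^{-1}\le c\Big(1+\sum Mr^{2M}\Big),$$
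the sum being over powers of two $M\le2\eta$. Indeed, if $t\le\frac12$, then one such $M$ is comparable to $(t+\eta^{-1})^{-1}$ and satisfies $Mt\le1$. By Proposition 2.1(b) and (d), the integrated variance is at most $c\eta^{(3-p)/2}/n$. The choice $\eta=n^{2/(p+3)}$ gives the upper bound in Theorem 3.1(c).

### 4.2. Direct observations with $p\ge1$

Define
$$(\rho_n,B_n)=\begin{cases}(\log n/n,\ 1),&p>1,\\ \big(6^{-1/2}(\log n)^{3/2}/n,\ (L/3)^{1/2}\big),&p=1.\end{cases}$$
For fixed $y>0$ take $\eta=y\rho_n^{-1/(p+1)}$ and $w_\nu=\{1-(\tau_\nu/\eta)^{p/2}\}_+$. Then $L\sim\log n/(p+1)$, and Proposition 2.1(c) gives
$$n^{-1}B_n\sum_{\nu\neq0}w_\nu^2\sim d_p\,y\,\rho_n^{p/(p+1)}. \tag{4.3}$$

For $j\ne k$, estimate $f_\nu$ by $w_\nu\hat\varphi_\nu$. The radial coefficients are not shrunk: estimate $f_{ii}$ by $\hat\varphi_{ii}$ if $i\le\eta^{2/3}$, and by zero otherwise. The integrated square bias is at most
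$$\eta^{-p}\{C^2-\mathcal E(\bar f)\}+C^2\eta^{-4p/3}. \tag{4.4}$$
Since $\varphi_{ii}^2$ is a polynomial in $t$ of degree $2i$, and $|Q_h|\le1$, we have
$$E_{ii}f\le\sum_{h\le2i}(2h+1)^{1/2}|f_{hh}|\le cL^{1/2}\qquad(i\le\eta^{2/3}).$$
The radial coefficients therefore contribute $o(\eta/n)$ to the variance. The others contribute at most $n^{-1}\sum_{\nu\ne0}w_\nu^2E_\nu\bar f$.

**Lemma 4.1.** *Uniformly over $f\in\mathcal R$,*
$$\sum_{\nu\ne0}w_\nu^2E_\nu f\le B_n\{\beta+o(1)\}\sum_{\nu\ne0}w_\nu^2,$$
*where $\beta=\beta(f)$ if $p>1$, and $\beta=\mathcal E(f)^{1/2}$ if $p=1$.*

**Proof.** Let $p>1$. Since $0\le1-Q_i(t)\le\min\{2,i(i+1)t\}$, Proposition 2.1(a) and the Cauchy–Schwarz inequality give
$$|E_\nu f-\beta(f)|^2\le C^2\sum_{i\ge1}(2i+1)(i+1)^{-2p}\min\{2,2i(i+1)t_\nu\}^2 .$$
The right side is bounded and tends to zero with $t_\nu$. The result follows from Proposition 2.1(c).

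Now let $p=1$. By Proposition 2.1(b), the region $t>\frac12$ contributes $O(\eta)$ to the sum, which is negligible. Put $F(v)=f(e^{-v})$. By (2.2),
$$\int_0^\infty(1-e^{-v})F'(v)^2\,dv\le\mathcal E(f).$$
Hence $|F(v)-F(v')|\le C(2|v-v'|)^{1/2}$ for $v,v'\ge\log2$. As $f$ is a density, $F\le4$ somewhere in $[\log2,\log4]$, and so $F(v)\le cv^{1/2}$ for $v\ge\log 2$. Proposition 2.1(a) now yields
$$E_\nu(f;\,t\le\tfrac12)\le F(v_\nu)+c\le cL^{1/4}+\int_{\sqrt L}^\infty|F'(v)|\,1\{v<v_\nu\}\,dv .$$
Let $\Pi(v)$ be the proportion of indices with $v_\nu>v$, weighted by $w_\nu^2$. It vanishes for $v\ge L$, and $\Pi(uL)\to1-u$ for $0<u<1$ by Proposition 2.1(c). Thus $\int\Pi^2\sim L/3$. Average the last display with weights $w_\nu^2$ and apply the Cauchy–Schwarz inequality to finish the proof. ∎

Combining (4.3), (4.4) and the lemma, we obtain
$$\limsup\rho_n^{-p/(p+1)}r_D(n)\le\inf_{y>0}\ \sup_{f\in\mathcal R}\big[\{C^2-\mathcal E(f)\}y^{-p}+d_p\beta y\big].$$
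If $p>1$, Fan's theorem and (4.1) show that the right side is (3.1). If $p=1$, replace $\mathcal E(f)$ by $z^2$ and $\beta$ by $z$, with $0\le z\le C$. The same argument gives the bound
$$\kappa_D\max_z\{(C^2-z^2)z\}^{1/2}=3^{-1/2}\{2C^3/3^{3/2}\}^{1/2}, \tag{4.5}$$
the maximum being at $z=C/\sqrt3$. Multiplication by the factor $6^{-1/4}$ in $\rho_n^{1/2}$ gives the constant in Theorem 3.1(b).

### 4.3. Indirect observations with $p\ge1$

We first record some properties of $\Phi$. The sets $\mathcal W(x)$ are convex and increase with $x$, so $V(x,f)$ is nonincreasing in $x$. The diagonal matrix with entries
$$u_k(x)=[1-\{x(k+1)\}^{p/2}]_+$$
belongs to $\mathcal W(x)$. Hence $V(x,f)\le\gamma_0(f)\sum_ku_k(x)^2\le\gamma_0(f)/x$.

Conversely, taking $v$ to be a coordinate vector in (3.3) shows that $W_{kk}^2\ge u_k(x)^2$ for all $W\in\mathcal W(x)$. The Cauchy–Schwarz inequality gives $W_{kk}^2\le\langle|W_k|^2G_f\rangle\langle1/G_f\rangle$. Since $2\sum_k\int_0^1xu_k(x)^2dx=\Phi_0$, it follows that
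$$\Phi_0/\langle1/G_f\rangle\le\Phi(f)\le\Phi_0\gamma_0(f). \tag{4.6}$$
In particular $\Phi(1)=\Phi_0$. As an infimum of continuous linear functions of $f$, $V$ is concave and upper semicontinuous. By Fatou's lemma so is $\Phi$, and the maximum in (3.4) is attained.

Fix $y>0$ and $0<x_0<1$, and put $\eta=yn^{1/(p+2)}$. Let $W(\cdot)$ be a step function on $[x_0,1)$, with finitely many steps, such that $W(x)\in\mathcal W(x)$ for every $x$. For $x_0\eta\le l<\eta$ define
$$\hat f_{l+k,k}=\sum_hW_{kh}(l/\eta)\,(l+2h+1)^{1/2}\,\hat\psi_{l+h,h}. \tag{4.7}$$
For $0<l<x_0\eta$ use the projection estimator of Section 4.1, and for $l\ge\eta$ use zero. Take complex conjugates for $l<0$. Estimate $f_{ii}$ without bias for $i\le\eta^{2/3}$, and by zero otherwise.

The mean of (4.7) is $\sum_{h\ge0}W_{kh}(l/\eta)f_{l+h,h}$. Because $l(k+1)\le\tau_{l+k,k}$, condition (3.3) shows that the integrated square bias again satisfies (4.4).

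The radial coefficients contribute $O(\eta^{4/3}/n)$ to the variance. For each $l$, the sum of $m+1$ over those $k$ with $\tau_{l+k,k}\le\eta$ is at most $2\eta$. The frequencies $0<|l|<x_0\eta$ therefore contribute at most $cx_0\eta^2/n$, with $c$ independent of $x_0$. For the remaining frequencies, Proposition 2.2 gives
$$\sum_k\operatorname{var}\hat f_{l+k,k}\le n^{-1}l\,\{\mathcal V(W(l/\eta),\bar f)+o(1)\},$$
uniformly in $l$ and $f$. Summing over $l$, we find that $\limsup n^{p/(p+2)}r_I(n)$ is at most
$$\max_{f\in\mathcal R}\Big[\{C^2-\mathcal E(f)\}y^{-p}+2y^2\int_{x_0}^1x\,\mathcal V(W(x),f)\,dx\Big]+cx_0y^2 .$$

The admissible step functions form a convex set, and the expression in brackets is convex in $W(\cdot)$. For fixed $f$, the infimum of the integral is $\int_{x_0}^1xV(x,f)\,dx$. To see this, use on each cell of a fine partition a matrix that is nearly optimal at the left endpoint, and recall that $V$ is monotone. Fan's theorem, followed by $x_0\to0$, gives
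$$\limsup n^{p/(p+2)}r_I(n)\le\max_{f\in\mathcal R}\big[\{C^2-\mathcal E(f)\}y^{-p}+\Phi(f)y^2\big].$$
A second application of Fan's theorem, now in $y$, and (4.2) show that the upper limit is at most $K_I$.

## 5. Lower bounds

### 5.1. A van Trees bound for densities in an ellipsoid

Let $T$ be the identity for direct data and $P$ for indirect data, and let $r(n)$ be the corresponding minimax risk. Integrals over the sample space are taken with respect to $\mu$ or $\lambda$ accordingly.

For each $n$, suppose we are given:

- a radial function $f^0$ with integral one;
- a radial function $q$ with $\inf q>0$;
- real polynomials $e_1,\dots,e_d$ with zero rotational average.

Put $h_\theta=\sum\theta_ae_a$, and define symmetric matrices by
$$\theta^{\mathsf T}\mathbf M\theta=\int h_\theta^2\,d\mu,\qquad\theta^{\mathsf T}\mathbf E\theta=\mathcal E(h_\theta),\qquad\theta^{\mathsf T}\mathbf F\theta=\int\frac{(Th_\theta)^2}{Tq}.$$

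**Lemma 5.1.** *For each $\varepsilon\in(0,\frac14)$ there is an $R<\infty$ with the following property. Suppose that $\|\mathbf E\|\to0$ in operator norm, that $\limsup\{\mathcal E(f^0)+\operatorname{tr}\mathbf E\}<C^2$, and that one of the following holds for all large $n$:*

(i) *$f^0+h_\theta\ge(1-\varepsilon)q$ for all $\theta\in[-R,R]^d$;*

(ii) *$q=f^0$ is bounded below by a fixed positive number, the $e_a$ have degree at most $n$, and $\sum e_a^2\le n^{-\delta}$ on $B$ for a fixed $\delta>0$.*

*Then, for all large $n$,*
$$r(n)\ge(1-2\varepsilon)\operatorname{tr}\{\mathbf M(I+n\mathbf F)^{-1}\}.$$

**Proof.** By smoothly truncating the standard normal density, choose a symmetric density $\pi_0$ on some interval $[-R,R]$ with variance at most 1 and Fisher information at most $1+\varepsilon$. We may take $\pi_0^{1/2}$ to be Lipschitz on the whole line. Initially let the $\theta_a$ be independent with density $\pi_0$.

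We next cut this prior down to $\mathcal F$. Put $\varrho=\{C^2-\mathcal E(f^0)\}^{1/2}$, and fix $\delta'>0$ such that $(\operatorname{tr}\mathbf E)^{1/2}\le\varrho-2\delta'$ for large $n$. Let
$$\chi_1(\theta)=\min\big[1,\{\varrho-\mathcal E(h_\theta)^{1/2}\}_+/\delta'\big].$$
Its Lipschitz constant is at most $\|\mathbf E\|^{1/2}/\delta'$, which tends to zero. The quadratic form $\mathcal E(h_\theta)$ has mean at most $\operatorname{tr}\mathbf E$ and variance at most $c\|\mathbf E\|\operatorname{tr}\mathbf E$. Hence $\chi_1=1$ with probability tending to one.

In case (i) put $\chi_2=1$. In case (ii) put
$$\chi_2(\theta)=\min\big[1,\{2-2\|h_\theta\|_\infty/(\varepsilon\inf f^0)\}_+\big],$$
which has Lipschitz constant $O(n^{-\delta/2})$. A polynomial $h$ of degree at most $n$ satisfies $|\nabla h|\le n^2\|h\|_\infty$ on $B$ [Kellogg (1928)]. Its supremum norm is therefore at most twice its maximum modulus on a net of $O(n^4)$ points. By Hoeffding's inequality, $\chi_2=1$ with probability tending to one.

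Let $\chi=\chi_1\chi_2$, and take the prior $\varpi=Z^{-1}\chi^2\pi_0^{\otimes d}$, where the normalizing constant $Z$ tends to 1. Wherever $\varpi>0$, the function $f_\theta=f^0+h_\theta$ belongs to $\mathcal F$ and satisfies $Tf_\theta\ge(1-\varepsilon)Tq$. For any unit vector $u$, the triangle inequality gives
$$2\|u\cdot\nabla\varpi^{1/2}\|_2\le Z^{-1/2}\{(1+\varepsilon)^{1/2}+2\operatorname{Lip}\chi\}.$$
The information matrix of $\varpi$ is thus eventually at most $(1+2\varepsilon)I$.

Let $\xi$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the data. The likelihood score has conditional mean zero, so
$$E\xi\xi^{\mathsf T}\le(1+2\varepsilon)I+(1-\varepsilon)^{-1}n\mathbf F\le\Omega^{-1},\qquad\Omega:=(1-2\varepsilon)(I+n\mathbf F)^{-1}.$$
By projecting on a ball containing $\mathcal F$, we may suppose that $\hat f$ is bounded in $L^2(\mu)$. Integration by parts in $\theta$ gives $E\{(\hat f-f_\theta)\xi_a\}=e_a$. Expanding the inequality $E\|\hat f-f_\theta-\sum_{a,b}e_a\Omega_{ab}\xi_b\|^2\ge0$, we obtain $E\|\hat f-f_\theta\|^2\ge\operatorname{tr}\mathbf M\Omega$. ∎

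### 5.2. Direct observations with $p\ge1$

We keep the notation $\rho_n,B_n,\eta,w_\nu$ of Section 4.2, with $y$ to be chosen. Fix small $\varepsilon,\delta>0$.

If $p>1$, let $f^*$ attain (3.1). Put $f^0=(1-\varepsilon)f^*+\varepsilon$ and $\beta_\nu=\beta=\beta(f^0)$. Fix $H$ with $0<H<C^2-\mathcal E(f^*)$.

If $p=1$, let $F(u)=C(u-u^2/2)$ for $0\le u\le1$, and $F(u)=C/2$ for $u>1$. Put
$$b(t)=L^{1/2}F\{L^{-1}\log(1/t)\},\qquad f^0=1+b-\int b\,d\mu,\qquad\beta_\nu=L^{1/2}F(v_\nu/L).$$
Since $0\le b\le CL^{-1/2}\log(1/t)$, we have $\|b\|_2\to0$ and $f^0\ge1-o(1)$. By (2.2) and the Cauchy–Schwarz inequality,
$$\mathcal E(f^0)\le\int_0^1F'^2+\|b\|_2\,\mathcal E(f^0)^{1/2},$$
so $\limsup\mathcal E(f^0)\le C^2/3$. Fix $H$ with $0<H<2C^2/3$, and put $\beta=C/\sqrt3$. Then $L^{1/2}\int_0^1F=B_n\beta$.

In both cases let
$$\mathcal N=\{\nu\neq0:\ \delta\eta\le\tau_\nu<\eta,\ \delta\le v_\nu/L\le1-\delta\}.$$
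For large $n$ this set contains no radial index. By Proposition 2.1(a) and Markov's inequality, the set $\{t>Lt_\nu\}$ has $E_\nu$-probability at most $2/L$. On its complement $f^0\ge\{1-o(1)\}\beta_\nu$, by continuity if $p>1$, and because $F$ is increasing and Lipschitz if $p=1$. Since $\beta_\nu=O(L^{1/2})$, it follows that
$$E_\nu(1/f^0)\le\{1+o(1)\}/\beta_\nu\qquad\text{uniformly on }\mathcal N. \tag{5.1}$$

Take as the $e_a$ the functions $\sqrt2\,\sigma_\nu\operatorname{Re}\varphi_\nu$ and $\sqrt2\,\sigma_\nu\operatorname{Im}\varphi_\nu$, for $\nu\in\mathcal N$ with $j>k$, where
$$\sigma_\nu^2=\frac{\beta_\nu w_\nu}{n(1-w_\nu)}.$$
The matrices $\mathbf M$ and $\mathbf E$ are diagonal, with $\|\mathbf E\|=O\{1/(\eta L)\}$ and
$$\operatorname{tr}\mathbf E=n^{-1}\eta^p\sum_{\mathcal N}\beta_\nu w_\nu(1-w_\nu).$$
By Proposition 2.1(c), this converges to a positive multiple of $y^{p+1}$. Choose $y$ so that the limit is $H$.

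On $\mathcal N$ we have $m+1=(\tau_\nu/t_\nu)^{1/2}\le\eta^{1-\delta/2}$. Hence $\sum e_a^2\le cn^{-1}L^{3/2}\eta^{2-\delta/2}$. Since $\eta^2=o(n)$, condition (ii) of Lemma 5.1 holds.

A positive definite matrix $X$ satisfies $(X^{-1})_{aa}\ge1/X_{aa}$. With (5.1), this gives
$$\operatorname{tr}\{\mathbf M(I+n\mathbf F)^{-1}\}\ge\frac{1-o(1)}n\sum_{\mathcal N}\beta_\nu w_\nu=\{1-o(1)\}\Big(\eta^{-p}\operatorname{tr}\mathbf E+\frac1n\sum_{\mathcal N}\beta_\nu w_\nu^2\Big).$$
By Proposition 2.1(c), the right side divided by $\rho_n^{p/(p+1)}$ converges to $Hy^{-p}+d_{p,\delta}\beta y$. Here $d_{p,\delta}$ does not depend on $y$, and it tends to $d_p$ as $\delta\to0$. Bound this limit below by its infimum over $y$ and use (4.1). Finally let $\delta$ and $\varepsilon$ tend to zero and let $H$ increase to its upper limit. We obtain the lower bounds matching (3.1) and (4.5).

### 5.3. Perturbations in a boundary layer

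For small $p$, positivity becomes the main obstacle. We overcome it by building perturbations from rotations of well localized functions.

Fix $K\ge0$ and $x_0>0$. Let $\Lambda$ be a twice continuously differentiable function on the line, supported in $[x_0,1]$, whose values are real matrices indexed by $\{0,\dots,K\}^2$. Put $N=2\lceil\eta\rceil+1$. For $\theta_0,\dots,\theta_{N-1}\in\mathbb R^{K+1}$ and $\sigma>0$, define
$$\zeta_l=N^{-1/2}\sum_a\theta_ae^{-2\pi\mathrm ial/N},\qquad h_\theta=2\sigma\operatorname{Re}\sum_{0<l<\eta}\sum_{k=0}^K\{\Lambda(l/\eta)\zeta_l\}_k\,\varphi_{l+k,k}. \tag{5.2}$$

The components of $\sqrt2\operatorname{Re}\zeta_l$ and $\sqrt2\operatorname{Im}\zeta_l$, for $0<l<\eta$, are orthonormal linear forms in $\theta$. Because $q$ is radial, an orthogonal change of coordinates makes $\mathbf M,\mathbf E,\mathbf F$ simultaneously block diagonal. Each $l$ contributes two copies of the respective blocks
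$$\sigma^2\Lambda^{\mathsf T}\Lambda,\qquad\sigma^2\Lambda^{\mathsf T}\operatorname{diag}(\tau_{l+k,k}^p)\Lambda,\qquad\sigma^2\Lambda^{\mathsf T}F^{(l)}\Lambda, \tag{5.3}$$
where $\Lambda=\Lambda(l/\eta)$ and $F^{(l)}_{kh}=\int T\varphi_{l+k,k}\overline{T\varphi_{l+h,h}}/Tq$. All other entries are zero.

**Lemma 5.2.**

(a) *If all coordinates of $\theta$ lie in $[-R,R]$, then $|h_\theta|\le c_1\sigma\eta\,r^{x_0\eta/2}$, where $c_1$ depends only on $R$, $K$, $x_0$ and $\Lambda$.*

(b) *Let $p\ge1$ and $c_2>0$. There are radial functions $b_\eta$ with integral zero such that, as $\eta\to\infty$, $\mathcal E(b_\eta)\to0$ and*
$$\inf_B\{b_\eta-c_2\eta^{(1-p)/2}r^{x_0\eta/2}\}\ge-o(1).$$

**Proof.** (a) Use (2.1) to regard $u(l)=\Lambda_{kh}(l/\eta)\varphi_{l+k,k}(r,0)$ as a function of real $l$. Apart from $\Lambda_{kh}$ and the square root, it is a sum of terms $r^lt^i$ multiplied by polynomials of degree $i$ in $l$. On the support we have $l\ge x_0\eta$. Also $t\le2\log(1/r)$, and $\{1+\eta\log(1/r)\}^{K+2}r^{x_0\eta/2}$ is bounded. Consequently
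$$|u|+\eta^2|u''|\le c\eta^{1/2}r^{x_0\eta/2}.$$
Estimating directly, and also after summing by parts twice, we obtain
$$\Big|\sum_lu(l)e^{\mathrm il\vartheta}\Big|\le c\eta^{3/2}r^{x_0\eta/2}(1+\eta|\vartheta|)^{-2},\qquad|\vartheta|\le\pi .$$
Sum this over the $N$ rotations by $2\pi a/N$, and multiply by $cR\sigma N^{-1/2}$.

(b) For $p>1$ take $b_\eta=0$. For $p=1$ take
$$c_2\min\big[1,\{4L^{-1}\log(1/t)-1\}_+\big]$$
and subtract its integral, which is $O(\eta^{-1/4})$. By (2.2), $\mathcal E(b_\eta)\le8c_2^2/L$. The displayed function equals $c_2$ for $t\le\eta^{-1/2}$, while $r^{x_0\eta/2}\to0$ uniformly for larger $t$. ∎

### 5.4. Indirect observations with $p\ge1$

Let $f\in\mathcal R$ satisfy $f\ge\varepsilon$, so that $G=G_f\ge\varepsilon$. Define
$$J_h=\langle e^{-2\mathrm ih\omega}/G\rangle,\qquad \mathbf J_K=(J_{k-h})_{0\le k,h\le K},\qquad A_K=\operatorname{diag}\{(k+1)^p\}_{0\le k\le K}.$$
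The matrix $\mathbf J_K$ is real and positive definite. For a real square matrix $\Lambda$ of the same size, put
$$\mathcal B(x,\Lambda)=\operatorname{tr}\{\Lambda(I+\Lambda^{\mathsf T}\mathbf J_K\Lambda)^{-1}\Lambda^{\mathsf T}\}-x^p\operatorname{tr}(\Lambda^{\mathsf T}A_K\Lambda).$$
The next lemma converts the filtering problem into a choice of prior.

**Lemma 5.3.** *For each $\delta>0$ there are $K$ and a smooth function $\Lambda(\cdot)$, with compact support in $(0,1)$, such that*
$$2\int_0^1x\,\mathcal B(x,\Lambda(x))\,dx\ge\Phi(f)-\delta .$$

**Proof.** Let $V_K(x)$ be the minimum of $\operatorname{tr}(X\mathbf J_K^{-1}X^{\mathsf T})$ subject to $(I-X)^{\mathsf T}(I-X)\le x^pA_K$. This is a finite-dimensional convex problem, and $X=I$ is strictly feasible. Lagrange duality, with multiplier $\Gamma=\Lambda\Lambda^{\mathsf T}$, gives
$$\begin{aligned}V_K(x)&=\max_{\Gamma\ge0}\min_X\big[\operatorname{tr}X\mathbf J_K^{-1}X^{\mathsf T}+\operatorname{tr}(I-X)\Gamma(I-X)^{\mathsf T}-x^p\operatorname{tr}A_K\Gamma\big]\\&=\max_\Lambda\mathcal B(x,\Lambda).\end{aligned}$$

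We claim that
$$\sup_KV_K(x)\ge V(x',f)\qquad\text{whenever }x'>x. \tag{5.4}$$
We may assume that the supremum is finite. For the optimal $X$, define
$$W_k(\omega)=G(\omega)^{-1}\sum_{h=0}^K(X\mathbf J_K^{-1})_{kh}e^{2\mathrm ih\omega}\qquad(k\le K),$$
and put $W_k=0$ for $k>K$. The Fourier coefficients $W_{kh}$ are real and equal $X_{kh}$ for $0\le h\le K$. Also $\sum_k\langle|W_k|^2G\rangle=V_K(x)$. Since $G\ge\varepsilon$, the Hilbert–Schmidt norm of $W$ is bounded uniformly in $K$.

Split $v$ into its coordinates up to $K$ and those beyond $K$. The square root of the left side of (3.3) is then at most
$$\{x^{p/2}+c(K+2)^{-p/2}\}\Big\{\sum_k(k+1)^pv_k^2\Big\}^{1/2}.$$
For large $K$ the first factor is less than $(x')^{p/2}$. As $G$ is even and integrable, each $W_k$ can be approximated in $L^2(G\,d\omega)$ by trigonometric polynomials with real coefficients. The matrices then also converge in Hilbert–Schmidt norm. We thus obtain members of $\mathcal W(x')$ with $\mathcal V$ arbitrarily close to $V_K(x)$, which proves (5.4).

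Now partition $(0,1)$ into cells of equal length $\Delta$. On each cell choose a constant $\Lambda$ that nearly maximizes $\mathcal B$, over both $K$ and $\Lambda$, at the right endpoint. Both $\mathcal B$ and $V$ are nonincreasing in $x$, so (5.4) allows us to arrange that
$$\mathcal B(x,\Lambda(x))\ge V(x+2\Delta,f)-\Delta .$$
By monotone convergence, $2\int_0^1xV(x+2\Delta,f)\,dx\to\Phi(f)$ as $\Delta\to0$. Pad the finitely many matrices with zeros to a common size, which leaves $\mathcal B$ unchanged. Finally multiply by smooth cutoffs inside the cells. By dominated convergence this changes the integral by as little as we please. ∎

Let $f^*$ attain (3.4), and put $q=(1-\varepsilon)f^*+\varepsilon$. Since $G_q\ge(1-\varepsilon)G_{f^*}$, we have $\Phi(q)\ge(1-\varepsilon)\Phi(f^*)>0$. Fix $0<H<C^2-\mathcal E(f^*)$, and apply Lemma 5.3 to $q$ with $\delta<\Phi(q)$. Write
$$a_1=2\int x\operatorname{tr}\{\Lambda(I+\Lambda^{\mathsf T}\mathbf J_K\Lambda)^{-1}\Lambda^{\mathsf T}\}\,dx,\qquad a_2=2\int x^{p+1}\operatorname{tr}(\Lambda^{\mathsf T}A_K\Lambda)\,dx .$$
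Then $a_1-a_2\ge\Phi(q)-\delta$ and $a_2>0$. Put $y=(H/a_2)^{1/(p+2)}$ and $\eta=yn^{1/(p+2)}$. Use the family (5.2) with $\sigma^2=\eta/n$, and with $x^{1/2}\Lambda(x)$ in place of $\Lambda(x)$.

Since $\sigma\eta$ is a constant multiple of $\eta^{(1-p)/2}$, Lemma 5.2 provides $b_\eta$ such that $f^0=q+b_\eta$ satisfies condition (i) of Lemma 5.1. By (5.3), $\|\mathbf E\|=O(1/\eta)$ and $\operatorname{tr}\mathbf E\to y^{p+2}a_2=H$. The substitution $s=\cos\omega$ gives
$$F^{(l)}_{kh}=\frac{J_{k-h}-J_{l+k+h+1}}{\{(l+2k+1)(l+2h+1)\}^{1/2}}.$$
Hence $lF^{(l)}\to\mathbf J_K$ by the Riemann–Lebesgue lemma. Lemma 5.1 and (5.3) now yield
$$\liminf n^{p/(p+2)}r_I(n)\ge(1-2\varepsilon)y^2a_1\ge(1-2\varepsilon)\big[Hy^{-p}+\{\Phi(q)-\delta\}y^2\big].$$
Apply (4.2), let $\delta,\varepsilon\to0$, and let $H$ increase to $C^2-\mathcal E(f^*)$. The lower limit is at least $K_I$, which proves Theorem 3.2 for $p\ge1$.

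### 5.5. The case $0<p<1$

Fix $\varepsilon=1/8$. Use (5.2) with $K=0$, $x_0=\frac12$, a fixed nonzero $\Lambda$, and $\sigma=\delta\eta^{-(p+1)/2}$. With $c_1$ from Lemma 5.2(a), put
$$a=c_1\delta\eta^{(1-p)/2},\qquad M=\lfloor\eta/8\rfloor,\qquad f^0=1+2a\{r^{2M}-(M+1)^{-1}\},\qquad q=\tfrac12+ar^{2M}.$$
Then $|h_\theta|\le ar^{2M}$, so $f^0+h_\theta\ge q$ for large $\eta$.

The function $r^{2M}$ has squared norm $O(1/M)$, and the right side of (2.2) for this function is bounded. Hölder's inequality, applied to its coefficients, gives $\mathcal E(f^0)\le ca^2M^{p-1}\le c\delta^2$. By (5.3), $\operatorname{tr}\mathbf E\le c\delta^2$ and $\|\mathbf E\|=O(1/\eta)$. Lemma 5.1 therefore applies for a sufficiently small fixed $\delta$.

For indirect data, $F^{(l)}\le2/(l+1)$, and we take $\eta=n^{1/(p+2)}$. For direct data and $l\ge\eta/2$,
$$F^{(l)}\le\frac{l+1}{a}\int r^{2(l-M)}d\mu=\frac{l+1}{a(l+1-M)}\le\frac2a,$$
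and we take $\eta=n^{2/(p+3)}$. In each case $n\|\mathbf F\|$ is bounded. The minimax risk is thus at least a constant multiple of $\operatorname{tr}\mathbf M\approx\sigma^2\eta\approx\eta^{-p}$. This proves the remaining lower bounds in Theorems 3.1 and 3.2.

## 6. Evaluation and comparison of the constants

### 6.1. The closed form for direct data

It remains to prove (3.2). If $\mathcal E(f)=z^2$, then $\beta(f)\le1+Sz$, with equality for
$$f=1+\frac zS\sum_{i\ge1}(2i+1)(i+1)^{-2p}Q_i(t).$$
We must check that this function is nonnegative. For $0<\varrho<1$, the Poisson kernel
$$\sum_{i\ge0}(2i+1)\varrho^iQ_i(t)=(1-\varrho^2)\{(1-\varrho)^2+4\varrho t\}^{-3/2}$$
is decreasing in $t$. The sequence $(i+1)^{-2p}$ is a mixture of the sequences $\varrho^i$, so $f$ is also decreasing in $t$.

At $t=1$ the series for $f$ alternates with decreasing terms. Since $S\ge\sqrt3\,2^{-p}$,
$$f\ge1-3\cdot4^{-p}z/S\ge1-\sqrt3\,2^{-p}z .$$
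This is nonnegative for $z\le C\le2^p/\sqrt3$. Maximizing $(C^2-z^2)(1+Sz)^p$ over $[0,C]$ gives (3.2), and completes the proof of Theorem 3.1.

### 6.2. Proof of Theorem 3.3

We begin with (3.5). For $f=1+\varepsilon\varphi_{11}$ we have $\mathcal E(f)=O(\varepsilon^2)$ and $\langle1/G_f\rangle=1-\varepsilon/\sqrt3+O(\varepsilon^2)$. The first inequality in (3.5) follows from (4.6) on taking $\varepsilon>0$ small.

In particular, a maximizer $f^*$ of (3.4) is not uniform. Since $\gamma_h-\gamma_{h+1}=(2h+1)^{-1/2}f^*_{hh}$, there is an $h\ge1$ with $\gamma_h=\gamma_h(f^*)\ne0$. Add the single entry
$$W_{0,-h}=-u_0(x)\gamma_h/\gamma_0$$
to the diagonal matrix of Section 4.3. This leaves (3.3) unchanged and reduces $\mathcal V$ by $u_0(x)^2\gamma_h^2/\gamma_0$. Hence $\Phi(f^*)<\Phi_0\gamma_0(f^*)$, and $K_I<K_T$.

Next, if $\mathcal E(f)=C^2u^2$, then $\gamma_0(f)\le1+S_ICu$. The last inequality in (3.5) follows from
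$$(1-u^2)^2(1+S_ICu)^p\le\exp(pS_ICu-2u^2)\le\exp(p^2S_I^2C^2/8).$$
For $p\ge1$ we have
$$S_I^2\le4^{1-p}(4\log2-\pi^2/6-1)<0.128\cdot4^{1-p},\qquad \frac{p^22^{1-p}}{p+2}<0.6 .$$
If $C^2\le2^{p-1}$, the exponent in (3.5) is therefore less than $0.0096$.

Finally consider a sequence of tapered estimators. Let $f^\dagger$ attain the maximum defining $K_T$. Put $q=(1-\varepsilon)f^\dagger+\varepsilon$, and fix $0<H<C^2-\mathcal E(f^\dagger)$, $K\ge0$ and $0<x_0<1$. With $\eta=n^{1/(p+2)}$, let
$$\mathcal N=\{(l+k,k):\ 0\le k\le K,\ x_0\eta\le l\le\eta/x_0\}.$$
Define $y\in(0,\infty]$ by
$$(y\eta)^{-p}=\max_{\mathcal N}(1-w_\nu)^2\tau_\nu^{-p},$$
and let $\nu^*$ attain the maximum. By (2.1), the function $g=(2H)^{1/2}\tau_{\nu^*}^{-p/2}\operatorname{Re}\varphi_{\nu^*}$ is bounded in modulus by $c\eta^{(1-p)/2}r^{x_0\eta/2}$. Lemma 5.2(b) then shows that $f=q+b_\eta+g$ belongs to $\mathcal F$ for large $n$.

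At this $f$ the integrated square bias is at least $H(y\eta)^{-p}$. By (2.3), $n\operatorname{var}\hat\psi_\nu\to\gamma_0(q)$ uniformly on $\mathcal N$. The definition of $y$ also gives
$$w_\nu^2\ge\big[1-\{\tau_\nu/(y\eta)\}^{p/2}\big]_+^2\qquad(\nu\in\mathcal N).$$
Pass to subsequences along which $y$ converges in $[0,\infty]$. We find that the lower limit of $n^{p/(p+2)}$ times the maximum risk is at least
$$\min_{0\le y\le\infty}\Big[Hy^{-p}+2\gamma_0(q)\sum_{k\le K}\int_{x_0}^{1/x_0}x\,u_k(x/y)^2\,dx\Big].$$
As $K\uparrow\infty$ and $x_0\downarrow0$, these lower semicontinuous functions of $y$ increase to $Hy^{-p}+\gamma_0(q)\Phi_0y^2$. Their minima converge, by compactness. Apply (4.2), and let $\varepsilon\to0$ and $H\uparrow C^2-\mathcal E(f^\dagger)$, to obtain $K_T$. ∎

## 7. Some concluding remarks

We have not found the constants for $0<p<1$. In the construction of Section 5.5, keeping the density positive uses a fixed fraction of the roughness allowance. This suggests that the constants there depend on positivity in an essential way. Nor do we have a closed form for $K_I$, although (3.5) locates it closely for the radii considered by JS.

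The estimators of Section 4 depend on $p$ and $C$, and it would be interesting to attain the constants adaptively. Finally, the boundary effects arise because the Zernike ellipsoids permit greater roughness near the edge of the disc. They need not occur for classes of images that vanish near the detector ring.

## APPENDIX

**Proof of Proposition 2.1.** (a) By symmetry take $l\ge0$. The diagonal coefficient in the three-term recurrence for Jacobi polynomials gives $E_\nu(1-2t)=l^2/\{m(m+2)\}$. Hence
$$E_\nu t=\frac{2jk+m}{m(m+2)}\le2t_\nu .$$
The monic orthogonal polynomial of degree $k$ for the weight $t^a(1-t)^l$ on $(0,1)$ has squared norm
$$\frac{k!\,\Gamma(k+a+1)\,\Gamma(j+1)\,\Gamma(j+a+1)}{\Gamma(m+a+1)\,\Gamma(m+a+2)};$$
see Szegő (1975), Chapter IV. We use the familiar device of taking the logarithmic derivative at $a=0$. The derivative of the polynomial with respect to $a$ has lower degree, so by orthogonality it contributes nothing. Writing $\Psi$ for the digamma function, we obtain
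$$E_\nu\log t=\Psi(j+1)+\Psi(k+1)-\Psi(m+1)-\Psi(m+2)=\log t_\nu+O(1).$$
Now apply the inequality $|\log x|\le2x-\log x$ with $x=t/t_\nu$.

(b) The first sum is at most $2\sum_k\eta^2(k+1)^{-2}$. This proves the first bound, and also the second when $t<16/\eta$.

At any point $x$, the second sum is the maximum of $|u(x)|^2$ over unit vectors $u$ in the span of the $\varphi_\nu$ concerned. Zernike's differential equation can be written
$$\mathcal D\varphi_\nu=(4jk+2m)\varphi_\nu,\qquad\mathcal Du=-\operatorname{div}(t\nabla u).$$
Therefore $\|\mathcal Du\|_2\le4\eta$ and $\int t|\nabla u|^2d\mu\le4\eta$.

Suppose that $t_0=t(x)\ge16/\eta$, and let $O$ be the disc with centre $x$ and radius $\varrho=(t_0/\eta)^{1/2}\le t_0/4$. On $O$ we have $t\ge t_0/2$ and $t|\Delta u|\le|\mathcal Du|+2|\nabla u|$. Hence $\int_O|\Delta u|^2\le c\eta^2/t_0^2$. The interior estimate for the Laplacian in the plane gives
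$$|u(x)|^2\le c\varrho^{-2}\int_O|u|^2+c\varrho^2\int_O|\Delta u|^2\le c\eta/t_0 .$$

(c) Since $m+1\le\tau_\nu$, all the points lie in $[0,1]^2$. The total number of indices is $\eta L+O(\eta)$. For $j\ge k$,
$$v_\nu=\log\tau_\nu-2\log(k+1)+O(1).$$
Consider a rectangle $(a,a']\times(u,u']$ in the interior of the square. Up to bounded factors, the corresponding values of $k+1$ run from $\eta^{(1-u')/2}$ to $\eta^{(1-u)/2}$. Each such $k$ admits $(a'-a)\eta/(k+1)+O(1)$ values of $j$. Summing over $k$, and doubling to allow for $j<k$, gives a count asymptotic to $(a'-a)(u'-u)\eta L$.

(d) The function $b=r^{2M}$ satisfies $|b_{ii}|\le(2i+1)^{1/2}/(M+1)$ and $\sum b_{ii}^2=1/(2M+1)$. Use the first fact when $(i+1)^2\le M+1$, and the second for the remaining $i$. This gives
$$\sum_{i\ge1}(i+1)^{-2p}b_{ii}^2\le c(M+1)^{-1-p}.$$
The result follows from the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 2.2.** The Cauchy–Schwarz inequality bounds the tails of the series defining $\gamma_h$, uniformly over $\mathcal F$. This gives both the decay and the continuity. Formula (2.3) follows from
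$$U_mU_{m'}=\sum_{i=|m-m'|/2}^{(m+m')/2}U_{2i},\qquad\int U_{2i}\,Pf\,d\lambda=(2i+1)^{-1/2}f_{ii}.$$
Finally, $U_{2i}(\cos\omega)=\sum_{|h|\le i}e^{2\mathrm ih\omega}$, and $\sum|f_{ii}|<\infty$ when $p\ge1$. The series $\sum(2i+1)^{-1/2}f_{ii}U_{2i}$ therefore converges in $L^2(d\omega)$, as well as converging to $Pf$ in $L^2(\lambda)$. Its Fourier coefficients are the $\gamma_h(f)$. ∎

## REFERENCES

Belitser, E. N. and Levit, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

Brenner Miguel, S. and Steck, J. (2023). Adaptive local density estimation in tomography. arXiv:2306.15640.

Cavalier, L. (2000). Efficient estimation of a density in a problem of tomography. *Ann. Statist.* **28** 630–647.

Cavalier, L. and Tsybakov, A. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123** 323–354.

Efromovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

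Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Johnstone, I. M. and Silverman, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18** 251–280.

Kellogg, O. D. (1928). On bounded polynomials in several variables. *Math. Z.* **27** 55–64.

Kerkyacharian, G., Le Pennec, E. and Picard, D. (2012). Radon needlet thresholding. *Bernoulli* **18** 391–433.

Koo, J.-Y. and Chung, H.-Y. (1998). Log-density estimation in linear inverse problems. *Ann. Statist.* **26** 335–362.

Kuruc, A. (1995). Estimation of smooth integral functionals in emission tomography. *Proc. SPIE* **2570**.

Läuter, H. (1975). A minimax linear estimator for linear parameters under restrictions in form of inequalities. *Math. Operationsforsch. Statist.* **6** 689–695.

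Pilz, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. *J. Statist. Plann. Inference* **13** 297–318.

Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problemy Peredachi Informatsii* **16** 52–68.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence.
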